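# Stability Certificates with Memory for Receding Horizon Games, and a Converse for Large Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a receding horizon game (RHG), self-interested agents repeatedly solve a finite-horizon game and apply its first move. For stable linear dynamics, quadratic state costs and compact convex input constraints, Hall, Belgioioso, Dörfler and Liao-McPherson certify stability by a linear matrix inequality (LMI) that is only sufficient. In the same time-invariant setting, we give a hierarchy of LMIs, indexed by a memory length $N$, that extends their test. It guarantees global exponential stability for any number of coupled copies of the plant, using only a lower bound on the monotonicity of the input costs' pseudo-gradient.

Our main result is a converse. It needs a nondegeneracy condition, which holds for almost all state weights unless the impulse response vanishes within the horizon. If the LMI of memory $N$ fails after the bound is raised by an explicit $O(1/N)$, then some game that respects the original bound, played on $O(N)$ copies of the plant, has a periodic orbit. The hierarchy therefore converges to the exact worst-case stability threshold over all population sizes. Each level is strictly stronger than the previous one on some plant. For identical scalar storage agents, we find the threshold in closed form.

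## I. Introduction

Batteries on a common feeder, vehicles on a road network and firms in a supply chain all draw on shared capacity while pursuing private goals. Receding horizon games, also called game-theoretic model predictive control (MPC), describe such systems by a feedback law. At each sampling time, the agents compute a generalized Nash equilibrium over a finite horizon and apply its first move. Unless the game has a potential, no optimal value is available as a Lyapunov function, and this feedback can destabilize a stable plant [1].

Hall et al. [1, Thm. 1] proved global asymptotic stability of strongly monotone RHGs under an LMI with one scalar multiplier. Shima et al. [2, Thm. 2] obtained a less conservative LMI for regularized MPC by using one multiplier per prediction stage and the full Hessian. Yildirim et al. [3] extended the certificate of [1] to agents with different game models. Other works enforce stability through terminal costs [4] or filters [5], or analyze unconstrained linear-quadratic games [6].

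The certificates in [1]–[3] are sufficient conditions. When one fails, it is unclear whether the agents are at risk or the analysis is weak. We address this question for time-invariant games with stable linear dynamics, quadratic state costs and compact convex input constraints. Our contributions are the following.

1. We give LMI certificates that compare the current plan with the previous $N$ plans. They yield global exponential stability, uniformly in the number of copies of the plant, without assuming that the finite-horizon game is monotone. The result contains [1, Thm. 1]. Already for $N=1$, it certifies games that the LMIs of [1, Thm. 1] and [2, Thm. 2] both reject.
2. Under a nondegeneracy condition, we prove that the certificate of memory $N$ is necessary, up to an explicit $O(1/N)$ margin, for the stability of all games with given plant, state weights, horizon and monotonicity bound. The counterexamples use $O(N)$ copies of the plant. We know of no earlier converse for these certificates.
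3. For decoupled dynamics, we split the certificate into local LMIs. For identical scalar agents with pole $a$ and strongly monotone input costs, we compute the exact worst-case threshold. All such games are stable, for every weight and horizon, if and only if $|a|\le 0.8392\ldots$.

The sufficiency proof uses known ideas. Our multipliers are symmetric Zames–Falb multipliers [7]. Dynamic and stagewise multipliers for MPC appear in [8], [9], and lagged monotonicity inequalities for game dynamics appear in [10].

The closest precedent for the converse is due to Kharitenko and Scherer [11]. They show that if the Zames–Falb test fails for a single-input plant, then the worst-case gain over replicated plants and cyclically monotone nonlinearities is unbounded. We borrow from them the replication, the duality on a frequency grid, and the factorization of a shift-averaged Gram matrix. An RHG raises two further difficulties: its $K$ stages share one nonlinearity, and that nonlinearity must be the pseudo-gradient of actual costs. We also obtain an unforced periodic orbit, with explicit bounds on memory, period and population size.

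## II. Preliminaries

*1) Basic notation:* Let $\mathbb Z_K=\{0,\dots,K-1\}$, and let $\mathrm{col}$ denote vertical stacking. We write $\langle x,y\rangle=\operatorname{tr}x^\top y$, with norm $|x|$. The spectral norm and spectral radius are $\|\cdot\|$ and $\rho(\cdot)$. We set
$$\operatorname{He}X=\tfrac12(X+X^*),\qquad \psi_j(\omega)=|1-e^{\mathrm ij\omega}|^2=2-2\cos j\omega .$$
A quadratic form $z^\top Qz$, with $Q$ symmetric, is extended to matrices by summing over columns, and to complex vectors as $z^*Qz$.

*2) Operator theory:* For a symmetric matrix $R$, not necessarily positive, a map $g$ is *$R$-monotone* if
$$\langle g(u)-g(u'),u-u'\rangle\ge\langle R(u-u'),u-u'\rangle\quad\text{for all }u,u'.$$
It is $\mu$-strongly monotone if this holds with $R=\mu I$ and $\mu>0$. The normal cone of $\mathcal Z$ is $\mathcal N_{\mathcal Z}$. We use three standard results.

- **(T1)** If $F$ is continuous on a nonempty compact convex set $\mathcal Z$, then $0\in F(u)+\mathcal N_{\mathcal Z}(u)$ has a solution [12, Cor. 2.2.5].
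- **(T2)** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant [13].
- **(T3)** Let $\xi^+=\mathcal A\xi+\mathcal Bu$ with $\rho(\mathcal A)<1$, and let $q$ be a real quadratic form. Some symmetric $P$ makes $(\xi^+)^\top P\xi^+-\xi^\top P\xi+q(\xi,u)$ negative definite if and only if $q((e^{\mathrm i\omega}I-\mathcal A)^{-1}\mathcal Bu,u)<0$ for all real $\omega$ and complex $u\neq0$ [14].

## III. Receding Horizon Games

Fix $A\in\mathbb R^{n\times n}$, $B=[B^1,\dots,B^M]\in\mathbb R^{n\times m}$, weights $W^1,\dots,W^M\succeq0$, and a horizon $K\ge2$. A *population of size $d$* consists of $d$ copies of this plant, each with its own $M$ agents. We store the copies as columns, so that
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^{n\times d},\quad u_t\in\mathbb R^{m\times d}.\tag{1}$$
Agent $(v,\nu)$ chooses block $v$ of column $\nu$ of the input. Given the current state $x_0=x$, it minimizes
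$$\sum_{k=1}^{K}\Big((x_k^\nu)^\top W^vx_k^\nu+(w^{v,\nu})^\top x_k^\nu\Big)+\sum_{k=0}^{K-1}\ell^{v,\nu}(u_k)\tag{2}$$
subject to (1) and $u_k\in\mathcal Z$ for $k\in\mathbb Z_K$. The input costs $\ell^{v,\nu}$ and the set $\mathcal Z$ may couple all $dM$ agents. The model of [1] is the case $d=1$. We charge the states $x_1,\dots,x_K$, as do the condensed matrices in [1, Thm. 1].

Let $\mathbf u=\mathrm{col}(u_k)_{k\in\mathbb Z_K}$ be the joint *plan*, and let $\Xi\mathbf u=u_0$. Let $g(u)$ collect the gradient of each $\ell^{v,\nu}$ with respect to that agent's own input. The pseudo-gradient of (2) is
$$F(\mathbf u,x)=\mathrm{col}(g(u_k))_{k\in\mathbb Z_K}+G\mathbf u+F_xx+f,$$
where, with $x_j$ the predicted states,
$$(G\mathbf u+F_xx)_k=\sum_{j=k+1}^K\mathrm{col}_v\big(2(A^{j-k-1}B^v)^\top W^v\big)x_j,\qquad f_k^\nu=\sum_{l=0}^{K-k-1}\mathrm{col}_v\big((A^lB^v)^\top w^{v,\nu}\big).\tag{3}$$
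The matrices $G$ and $F_x$ do not depend on $d$. The variational generalized Nash equilibria at $x$ form the set
$$\mathcal S(x)=\{\mathbf u\mid 0\in F(\mathbf u,x)+\mathcal N_{\mathcal Z^K}(\mathbf u)\}.$$

A *trajectory* of the RHG is any sequence $z_t=\mathrm{col}(x_t,\mathbf u_t)$ with
$$\mathbf u_t\in\mathcal S(x_t),\qquad x_{t+1}=Ax_t+B\Xi\mathbf u_t .\tag{4}$$
An *equilibrium* is a constant trajectory $\bar z=\mathrm{col}(\bar x,\bar{\mathbf u})$. The game is *globally exponentially stable* if there are an equilibrium and constants $C>0$, $\varrho\in(0,1)$ such that every trajectory satisfies
$$|z_t-\bar z|\le C\varrho^t|x_0-\bar x|,\qquad t\ge0.\tag{5}$$

## IV. Stability Conditions

Fix a symmetric matrix $R\in\mathbb R^{m\times m}$.

**Assumption 1.**

- (i) $\rho(A)<1$.
- (ii) The set $\mathcal Z$ is nonempty, compact and convex. Each $\ell^{v,\nu}$ is convex and differentiable in the agent's own input, and $g$ is continuous.
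- (iii) The map $g$ is $R$-monotone.

Item (i) is in force throughout. We write $\mathcal G_d(R)$ for the class of games of size $d$ that satisfy (ii) and (iii). Its members share $A,B,W^v,K$ and differ in their input costs, linear weights and constraints.

Every game admitted in [1] lies in such a class. Indeed, if $F(\cdot,x)$ is $\mu$-strongly monotone, then varying only $u_0$ gives (iii) with $R=\mu I-\operatorname{He}G_{00}$.

For $z=\mathrm{col}(x,\mathbf u)$, define
$$H=I_K\otimes R+G,\qquad q_k(z)=-\langle u_k,(H\mathbf u+F_xx)_k\rangle,\qquad q^\mu(z)=-\langle\mathbf u,\mu\mathbf u+F_xx\rangle .$$

**Proposition 1.** *For a game in $\mathcal G_d(R)$, any two points $z,z'$ in the graph of $\mathcal S$ satisfy $q_k(z-z')\ge0$ for all $k\in\mathbb Z_K$. If $F(\cdot,x)$ is $\mu$-strongly monotone, then also $q^\mu(z-z')\ge0$.*

*Proof.* The normal cone of $\mathcal Z^K$ is the product of the normal cones of the stages, each of which is monotone. Hence $\langle F_k(\mathbf u,x)-F_k(\mathbf u',x'),u_k-u_k'\rangle\le0$. The first claim follows from (iii). The second follows by summing over $k$. ∎

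In particular, these inequalities hold between different times on one trajectory. To use them, we store $N\ge0$ past values. For single-column variables, let
$$\xi=\mathrm{col}(x,z^{(1)},\dots,z^{(N)}),\qquad \xi^+=\mathrm{col}(Ax+B\Xi\mathbf u,\,z,\,z^{(1)},\dots,z^{(N-1)}),$$
keeping only the first block if $N=0$. We say that the **certificate $\mathsf C_N(R)$** holds if there are a symmetric $P$ and scalars $\lambda_{k,j}\ge0$ such that
$$(\xi^+)^\top P\xi^+-\xi^\top P\xi+\sum_{k\in\mathbb Z_K}\Big(\lambda_{k,0}\,q_k(z)+\sum_{j=1}^N\lambda_{k,j}\,q_k(z-z^{(j)})\Big)<0\tag{6}$$
for all $(\xi,\mathbf u)\ne0$. This is an LMI of size $(N+1)(n+Km)$, whatever the population size. Its frequency-domain form involves
$$\mathcal H(\omega)=H+F_x(e^{\mathrm i\omega}I-A)^{-1}B\Xi,$$
$$\lambda_k(\omega)=\lambda_{k,0}+\sum_{j=1}^N\lambda_{k,j}\psi_j(\omega),\qquad \Lambda(\omega)=\mathrm{blkdiag}(\lambda_k(\omega)I_m)_{k\in\mathbb Z_K}.$$

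**Proposition 2.** *For given $\lambda_{k,j}$, inequality (6) has a solution $P$ if and only if*
$$\operatorname{He}\big(\Lambda(\omega)\mathcal H(\omega)\big)\succ0\quad\text{for all }\omega\in\mathbb R.\tag{7}$$

*Proof.* Apply (T3). At frequency $\omega$ we have $x=(e^{\mathrm i\omega}I-A)^{-1}B\Xi\mathbf u$ and $z^{(j)}=e^{-\mathrm ij\omega}z$. The sum in (6) then equals $-\operatorname{Re}\mathbf u^*\Lambda(\omega)\mathcal H(\omega)\mathbf u$. ∎

By (7), the certificate persists when $N$ is increased or a positive multiple of $I$ is added to $R$.

**Theorem 1.** *Suppose that $\rho(A)<1$ and that $\mathsf C_N(R)$ holds. Then, for every $d$ and every game in $\mathcal G_d(R)$:*

- *(i) the game is globally exponentially stable, and $C,\varrho$ in (5) depend only on the solution of (6);*
- *(ii) $\mathcal S(x)\ne\emptyset$ for every $x$, so the RHG is recursively feasible;*
- *(iii) the applied inputs lie in $\mathcal Z$ at all times.*

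*For those games in which $F(\cdot,x)$ is $\mu$-strongly monotone, it suffices that (6) hold after adding a term $\eta\,q^\mu(z)$ with $\eta\ge0$.*

*Proof.* See Appendix A. ∎

Theorem 1 of [1] is the case $d=1$, $N=0$, $\lambda_{k,0}=0$ of the last sentence. Up to strictness and a prescribed rate, $\mathsf C_0(R)$ is the LMI of [2, Thm. 2]. That result also allows time-varying costs, whereas memory requires time invariance.

We turn to necessity. Let $M_k^v=\sum_{l=0}^{K-k-1}(A^l)^\top W^vA^l$. By (3), the $m\times m$ blocks of $\mathcal H$ that link stage $0$ with a stage $k\ge1$ are
$$\mathcal H_{k0}(\omega)=\mathrm{col}_v\big(2(B^v)^\top M_k^v\big)(I-e^{-\mathrm i\omega}A)^{-1}A^kB,\qquad \mathcal H_{0k}=\mathrm{col}_v\big(2(A^kB^v)^\top M^v_k\big)B .\tag{8}$$

**Assumption 2.** For $k=1,\dots,K-1$ and all $\omega$, neither block in (8) is the zero matrix.

**Proposition 3.** *Assumption 2 implies $A^{K-1}B\neq0$. Conversely, if $A^{K-1}B\ne0$, then Assumption 2 holds for Lebesgue-almost all weights $(W^v)_v$.*

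*Proof.* See Appendix B. ∎

Let $\underline h>0$ be the minimum over $k$ and $\omega$ of the spectral norms of the blocks in (8), and set
$$\bar h=\max_\omega\|\mathcal H(\omega)\|,\qquad \beta=\|F_x\|\,\|B\|\max_\omega\|(e^{\mathrm i\omega}I-A)^{-1}\|^2,\qquad c_R=1+168\,\beta\,\bar h/\underline h .$$

**Theorem 2.** *Suppose that $\rho(A)<1$ and that Assumption 2 holds. For every $N\ge1$, at least one of the following is true.*

- *(a) The certificate $\mathsf C_N\big(R+\frac{c_R}{N}I\big)$ holds.*
- *(b) For every $d\ge2(2N+3)Km+2$, there are $\epsilon>0$ and a game in $\mathcal G_d(R+\epsilon I)$ with a nonconstant trajectory of period $2N+3$.*

*In (b), one can take $\mathcal Z$ to be a box, $g$ to be Lipschitz, and each input cost to be a strongly convex quadratic in the agent's own input. If $\operatorname{He}H\succeq0$, then $F(\cdot,x)$ is strongly monotone, as required in [1], and the state itself is nonconstant along the orbit.*

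*Proof.* See Appendix C. ∎

**Corollary 1.** *Under the hypotheses of Theorem 2, let $\mathcal G^+(R)$ be the union of the classes $\mathcal G_d(R+\epsilon I)$ over all $d\ge1$ and $\epsilon>0$. The following are equivalent:*

- *(i) every game in $\mathcal G^+(R)$ is globally exponentially stable;*
- *(ii) no game in $\mathcal G^+(R)$ has a nonconstant periodic trajectory;*
- *(iii) $\mathsf C_N\big(R+\frac{c_R}NI\big)$ holds for every $N\ge1$;*
- *(iv) for every $\epsilon>0$, $\mathsf C_N(R+\epsilon I)$ holds for some $N$.*

*Proof.* The implications (i)⇒(ii) and (iii)⇒(iv) are immediate. Theorem 2 gives (ii)⇒(iii), and Theorem 1 gives (iv)⇒(i). ∎

The corollary can be restated in terms of thresholds. Let $\sigma^\star$ be the infimum of those $\sigma$ for which every game in $\bigcup_d\mathcal G_d(\sigma I)$ is globally exponentially stable. Let $\sigma_N$ be the infimum of those $\sigma$ for which $\mathsf C_N(\sigma I)$ holds. Inequality (7) holds with $\Lambda=I$ for large $\sigma$ and has no solution for very negative $\sigma$, so $\sigma^\star$ is finite by Corollary 1. Theorem 1 and Corollary 1, the latter with $R=\sigma^\star I$, give
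$$\sigma^\star\le\sigma_N\le\sigma^\star+c_{\sigma^\star I}/N .$$

**Remark 1.** The converse concerns the whole class, and an individual game may be stable although all certificates fail. Under Assumption 2, a test can certify stability below $\sigma^\star$ only if it bounds the population size or uses more information about the costs or constraints.

## V. Distributed Stability Condition

Suppose now that each agent has its own subsystem and penalizes only its own state. A population then consists of $d$ agents of each of $M$ types.

**Corollary 2.** *Let $A$, $B$ and $R$ be block diagonal across the $M$ types, and let $W^v$ act only on the state of type $v$. Then $\mathsf C_N(R)$ holds if and only if there are common scalars $\lambda_{k,j}\ge0$ for which each type's local version of (6) has a solution $P^v$. Assumption 2 holds as soon as it holds for one type.*

*Proof.* After a permutation, $\mathcal H(\omega)$ is the direct sum of the local matrices, and $\Lambda(\omega)$ acts on each summand through the same scalars. Both claims follow, the first by Proposition 2. ∎

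For a single scalar type, the threshold is explicit. Let $A=a$, $B=b$, $W^1=W$ and $R=\sigma$, and put $s=\sigma/(2Wb^2)$. Starting from $\overline\pi_0=\underline\pi_0=0$, define
$$\overline\pi_{j+1}=1+a^2\overline\pi_j,\qquad \underline\pi_{j+1}=1+\frac{a^2s\,\underline\pi_j}{s+\underline\pi_j},\qquad \Theta_K=\frac{(\overline\pi_K-\underline\pi_K)^2}{(\overline\pi_K+\underline\pi_K)(\overline\pi_K+\underline\pi_K+4s)} .$$

**Corollary 3.** *Let $n=m=M=1$, $0<|a|<1$, $b\neq0$ and $W,\sigma>0$.*

- *(i) If $a^2+\Theta_K<1$, then for every $d$ the closed loop of every game in $\mathcal G_d(\sigma)$ is a contraction with factor $|a|/\sqrt{1-\Theta_K}$.*
- *(ii) If $a^2+\Theta_K>1$, then for all large $d$ some game in $\mathcal G_d(\sigma)$ has a nonconstant periodic state trajectory.*
- *(iii) $\Theta_K$ is nondecreasing in $K$. The condition in (i) holds for all $K\ge2$ and $s>0$ if and only if $|a|\le a^\star$, where $a^\star=0.8392\ldots$ is the positive root of $a^3+2a^2=2$.*

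*Proof.* See Appendix D. ∎

For such populations, this gives two tuning rules:

1. If $|a|\le a^\star$, the weights may be chosen freely.
2. If $|a|>a^\star$, increase $\sigma/W$ until (i) applies. A longer horizon never restores the worst-case guarantee.

The second rule is consistent with the simulations in [1], where longer horizons did not stabilize the loop. Appendix D also shows that for $d=1$ these scalar games are always stable. Replication therefore cannot be dropped from Theorem 2.

## VI. Case Studies

For comparison, note that by (T3) at $\omega=0$, the LMI of [1] implies
$$\mu I+\operatorname{He}(\mathcal H(0)-H)\succ0 .\tag{9}$$

### A. Illustrative example: every memory length is needed

Fix $N_0\ge1$, and let $K=2$, $M=m=1$, $n=2N_0+2$ and $R=\sigma$. Let $A$ be the shift, with $Ae_j=e_{j+1}$ for $j<n$ and $Ae_n=0$. Let $B=e_1$ and $Q=2W$. Reading out-of-range entries as zero, (3) gives $\mathcal H_{11}=\sigma+Q_{11}$, $\mathcal H_{01}=Q_{12}$, and
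$$\mathcal H_{10}=\sum_{l\ge0}Q_{1,l+2}\,e^{-\mathrm il\omega},\qquad \mathcal H_{00}=\sigma+\sum_{l\ge0}(Q_{1,l+1}+Q_{2,l+2})\,e^{-\mathrm il\omega}.$$
Take $Q_{11}=1$, $Q_{12}=4$, $Q_{22}=17$ and $Q_{1,N_0+2}=-2$, with the rest of the first row zero. Choose $Q_{2,3},\dots,Q_{2,n}$ so that
$$\mathcal H(\omega)=\begin{bmatrix}\sigma+18-8\zeta-2\zeta^2&4\\4-2\zeta&\sigma+1\end{bmatrix},\qquad\zeta=e^{-\mathrm iN_0\omega}.$$
The leading $2\times2$ block of $Q$ is positive definite. Taking the remaining diagonal block to be a large multiple of $I$ gives $W\succ0$.

*Memory $N_0$ certifies every $\sigma>0$.* Put $\chi=\cos N_0\omega$, $\lambda_0=2-\chi=1+\psi_{N_0}/2$ and $\lambda_1=2$. At $\sigma=0$, the matrix $2\operatorname{He}(\Lambda\mathcal H)$ has positive diagonal and determinant $16(1-\chi^2)(3-2\chi)\ge0$. Hence (7) holds for all $\sigma>0$.

*Shorter memory fails for $0<\sigma\le1/30$.* Let $\tau=\lambda_1/\lambda_0$. The determinant of $\operatorname{He}(\Lambda\mathcal H)$ is nonnegative at $\zeta=1$ and at $\zeta=-1$ only if, respectively,
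$$(2-\tau)^2\le(9\sigma+\sigma^2)\tau,\qquad(2-3\tau)^2\le(25\sigma+\sigma^2)\tau .$$
Both coefficients on the right are below $1$. This forces $\tau>1$ wherever $\zeta=1$, and $\tau<1$ wherever $\zeta=-1$. The trigonometric polynomial $\lambda_1-\lambda_0$ thus changes sign at least $2N_0$ times per period, so its degree is at least $N_0$.

The same argument excludes the LMI of [2, Thm. 2], which implies the nonstrict form of (7) with constant multipliers and $\lambda_0>0$.

*The LMI of [1] fails for $0<\sigma\le9$.* For the input cost $\sigma u^2/2$ we have $\mu\le H_{11}=\sigma+1$. The first diagonal entry of (9) requires $\mu>10$.

### B. Battery-charging game

Consider identical batteries with constant tariff parameters and demand. Take $a=0.98$, the upper end of the range used in [1], so that $1-a^2=0.0396$. As $K\to\infty$, $\overline\pi_K$ tends to $1/(1-a^2)$, and $\underline\pi_K$ tends to the positive root of $\pi^2+((1-a^2)s-1)\pi=s$.

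This gives $\Theta_\infty\approx0.0375$ for $s=60$ and $\Theta_\infty\approx0.0418$ for $s=55$. By Corollary 3, $s=60$ guarantees stability for every horizon and population size. At $s=55$, long horizons admit oscillating games.

To compare with [1], normalize $b=2W=1$ and take the input cost $su^2/2$. Then $\mu\le s+1$ and $F_x=\mathrm{col}(a^{k+1}\overline\pi_{K-k})_{k\in\mathbb Z_K}$. Condition (9) reads
$$\mu>\frac{|F_x|-a\overline\pi_K}{2(1-a)},$$
and the right-hand side tends to approximately $2490$. For long horizons, the LMI of [1] thus demands a value of $s$ more than forty times the exact threshold.

## VII. Conclusion

For time-invariant RHGs with stable linear dynamics, comparing successive plans stage by stage yields a strict hierarchy of stability certificates. Under Assumption 2, the hierarchy converges at rate $O(1/N)$ to the worst-case threshold over all population sizes, and below that threshold some game oscillates. We have not determined the threshold for a fixed small population, for plants that violate Assumption 2, or for known input costs with only the constraints uncertain.

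## Appendix

### A. Proof of Theorem 1

The proof has three parts: existence, a dissipation inequality, and the exponential bound.

1\) By (T1), $\mathcal S(x)$ is nonempty, which gives (ii) and (iii). Applying (T1) to $\mathbf u\mapsto F(\mathbf u,(I-A)^{-1}B\Xi\mathbf u)$ on $\mathcal Z^K$ gives an equilibrium $\bar z$.

2\) Take any trajectory. Put $\tilde z_t=\mathrm{col}(\tilde x_t,\tilde{\mathbf u}_t)=z_t-\bar z$ for $t\ge0$, and $\tilde z_t=0$ for $t<0$. Define
$$\xi_t=\mathrm{col}(\tilde x_t,\tilde z_{t-1},\dots,\tilde z_{t-N}),\qquad V_t=\langle\xi_t,P\xi_t\rangle,\qquad e_t=|\xi_t|^2+|\tilde{\mathbf u}_t|^2 .$$
For some $\epsilon>0$, the left-hand side of (6) is at most $-\epsilon(|\xi|^2+|\mathbf u|^2)$. Sum this inequality over the $d$ columns. Both $\tilde z_t$ and $\tilde z_t-\tilde z_{t-j}$ are differences of points in the graph of $\mathcal S$. By Proposition 1, all multiplier terms are nonnegative, including $\eta q^\mu$ when present. Hence
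$$V_{t+1}-V_t\le-\epsilon e_t .$$

3\) The trajectory is bounded because $\mathcal Z$ is compact and $\rho(A)<1$. Thus $V_t$ is bounded, so $\sum_te_t<\infty$ and $V_t\to0$. With $\Gamma=\max\{2,\|P\|/\epsilon\}$, the tails satisfy
$$E_t:=\sum_{l\ge t}e_l\le V_t/\epsilon\le\Gamma|\xi_t|^2\le\Gamma e_t .$$
It follows that $E_{t+1}=E_t-e_t\le(1-1/\Gamma)E_t$. Since $|\xi_0|=|x_0-\bar x|$, we obtain
$$|\tilde z_t|^2\le E_t\le\Gamma(1-1/\Gamma)^t|x_0-\bar x|^2,$$
which is (5). ∎

### B. Proof of Proposition 3

The first claim follows from (8) with $k=K-1$.

For the second, choose $v$ and a column $b$ of $B^v$ with $A^{K-1}b\ne0$. Fix $k\in\{1,\dots,K-1\}$. The operator $\mathcal L:W\mapsto A^\top WA$ on symmetric matrices has spectral radius below one. Hence $W^v\mapsto M_k^v=(I-\mathcal L)^{-1}(I-\mathcal L^{K-k})W^v$ is bijective, and the linear map $W^v\mapsto y=M_k^vb$ is onto $\mathbb R^n$.

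The diagonal entries of the blocks (8) that correspond to $b$ are
$$2\zeta\,y^\top(\zeta I-A)^{-1}A^kb\quad(\zeta=e^{\mathrm i\omega})\qquad\text{and}\qquad 2y^\top A^kb .$$
Let $\chi$ be the monic polynomial of least degree with $\chi(A)A^kb=0$, and let $r\ge1$ be its degree. Then $y^\top(\zeta I-A)^{-1}A^kb=p_y(\zeta)/\chi(\zeta)$. By the controllable canonical form on the cyclic subspace of $A^kb$, the map $y\mapsto p_y$ is linear and onto the real polynomials of degree below $r$.

The polynomials with a root on the unit circle form a null set. They lie in two hyperplanes, for the roots $\pm1$, and in a smooth one-parameter family of subspaces of codimension two. The condition $y^\top A^kb=0$ also defines a null set. Preimages of null sets under surjective linear maps are null, and there are finitely many $k$. ∎

### C. Proof of Theorem 2

Let $L=2N+3$ and $\Omega=\{2\pi l/L\mid l\in\mathbb Z_L\}$. We first construct a Jackson-type average that turns multipliers on the grid $\Omega$ into multipliers of memory $N$. Its error is bounded relative to the averaged multiplier, which matters where that multiplier is small.

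**Lemma 1.** *For each $\omega\in\mathbb R$, there is an average $\mathbb E_\omega$ over $\theta\in\Omega$, with nonnegative weights summing to one, such that for $j=1,\dots,N+1$,*
$$\mathbb E_\omega\psi_j=2(1-r_j)+r_j\psi_j(\omega),\tag{10}$$
$$\mathbb E_\omega\big(\psi_j(\theta)\psi_1(\omega-\theta)\big)\le(56/N)^2\,\mathbb E_\omega\psi_j .\tag{11}$$
*The numbers $r_j\in[0,1)$ do not depend on $\omega$, and $r_{N+1}=0$.*

*Proof.* Let $T=N+2$. Put $\varphi_t=\sin^2(\pi t/T)$ for $0\le t\le T$, and $\varphi_t=0$ for all other integers. Then $\sum_t\varphi_t^2=3T/8$. The kernel
$$\Phi(\tau)=\frac8{3T}\Big|\sum_t\varphi_te^{\mathrm it\tau}\Big|^2=\sum_jr_je^{\mathrm ij\tau}$$
is even and nonnegative. It has $r_0=1$, $r_j\ge0$, and $r_j=0$ for $|j|>N$. Define
$$\mathbb E_\omega\chi=\frac1L\sum_{\theta\in\Omega}\Phi(\omega-\theta)\chi(\theta),\qquad[\chi]=\frac1{2\pi}\int_0^{2\pi}\Phi(\tau)\chi(\tau)\,d\tau .$$
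If $\chi$ is a trigonometric polynomial of degree at most $N+2$, the summand has degree below $L$. Hence $\mathbb E_\omega\chi=[\chi(\omega-\cdot)]$. This gives $\mathbb E_\omega1=1$ and (10).

Let $l=\lceil(N+1)/j\rceil\le2T/j$. From $\psi_{lj}\le l^2\psi_j$ and $[\psi_{lj}]=2$, we get
$$2(1-r_j)=[\psi_j]\ge j^2/(2T^2).$$
In particular, $r_j<1$.

The sequence $\varphi$ samples a function whose derivative is $2\pi^2/T^2$-Lipschitz. Its second differences are bounded by that constant, and at most $T+1$ of them are nonzero. Parseval's identity and $T\ge3$ give
$$[\psi_1^2]\le\frac{8(T+1)}{3T}\cdot\frac{4\pi^4}{T^4}\le\frac{16\pi^4}{T^4}.$$
By Cauchy–Schwarz, $[\psi_1]\le4\pi^2/T^2$.

Both sides of (11) are affine in $\cos j\omega$, so two cases suffice. If $\cos j\omega=1$, the left-hand side is
$$[\psi_1\psi_j]\le j^2[\psi_1^2]\le32\pi^4T^{-2}[\psi_j],$$
where $[\psi_j]=\mathbb E_\omega\psi_j$ and $32\pi^4<56^2$. If $\cos j\omega=-1$, the left-hand side is at most $4[\psi_1]\le16\pi^2/T^2$, while $\mathbb E_\omega\psi_j\ge2$. ∎

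The proof of the theorem has five parts. Part 1 sets up an alternative, and Part 2 derives (a) from its first branch. Parts 3–5 derive (b) from its second branch.

**1) An alternative.** For an $L$-periodic sequence of plans $\mathbf u_t$, let $x_t=\sum_{l\ge0}A^lB\Xi\mathbf u_{t-1-l}$ be the periodic state response, and let $z_t=\mathrm{col}(x_t,\mathbf u_t)$. For single-column sequences, the expressions
$$\frac1L\sum_{t\in\mathbb Z_L}q_k(z_t-z_{t-j}),\qquad k\in\mathbb Z_K,\quad j=1,\dots,N+1,$$
are quadratic forms in $\mathrm{col}(\mathbf u_t)_{t\in\mathbb Z_L}\in\mathbb R^{LKm}$. Denote their symmetric matrices by $Q_{k,j}$.

The convex cone $\{(\operatorname{tr}Q_{k,j}Y)_{k,j}\mid Y\succeq0\}$ either can be separated from the open positive orthant or meets it. So one of the following holds.

- **(A)** There are $\hat\lambda_{k,j}\ge0$, not all zero, with $\sum_{k,j}\hat\lambda_{k,j}Q_{k,j}\preceq0$.
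- **(B)** There is $Y\succeq0$ with $\operatorname{tr}Q_{k,j}Y>0$ for all $k,j$.

**2) Branch (A) gives a certificate.** Put $\hat\lambda_k(\theta)=\sum_{j=1}^{N+1}\hat\lambda_{k,j}\psi_j(\theta)$ and $\hat\Lambda=\mathrm{blkdiag}(\hat\lambda_kI_m)$. Testing (A) on the sequences $e^{\mathrm i\theta t}\mathbf u$ gives
$$\operatorname{He}\big(\hat\Lambda(\theta)\mathcal H(\theta)\big)\succeq0,\qquad\theta\in\Omega.\tag{12}$$
A positive semidefinite block matrix $X$ satisfies $\|X_{k0}\|^2\le\|X_{00}\|\,\|X_{kk}\|$. Hence, for $k\ge1$ and on $\Omega$,
$$\|\hat\lambda_k\mathcal H_{k0}+\hat\lambda_0\mathcal H_{0k}^*\|\le2\bar h\sqrt{\hat\lambda_0\hat\lambda_k}.$$
Let $\lambda_+$ and $\lambda_-$ be the larger and the smaller of $\hat\lambda_0,\hat\lambda_k$. The triangle inequality gives
$$\underline h\lambda_+\le\bar h\lambda_-+2\bar h\sqrt{\lambda_+\lambda_-}\le3\bar h\sqrt{\lambda_+\lambda_-}.$$
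With $\kappa=3\bar h/\underline h\ge1$, it follows that
$$\kappa^{-2}\hat\lambda_0(\theta)\le\hat\lambda_k(\theta)\le\kappa^2\hat\lambda_0(\theta),\qquad k\in\mathbb Z_K,\quad\theta\in\Omega.\tag{13}$$
At $\theta=2\pi/L$, each of $\psi_1,\dots,\psi_{N+1}$ is positive. So some $\hat\lambda_k$ is positive there, and by (13) all are. Thus every stage has a nonzero coefficient $\hat\lambda_{k,j}$.

Define $\lambda_k(\omega)=\mathbb E_\omega\hat\lambda_k$. By (10), this is a multiplier of memory $N$ with nonnegative coefficients, and it is strictly positive for every $\omega$.

By the resolvent identity, $\mathcal H(\omega)=\mathcal H(\theta)+E\,\Xi$, where $E=E(\omega,\theta)$ satisfies $\|E\|^2\le\beta^2\psi_1(\omega-\theta)$. Let $\epsilon=c_R/N$, so that $\epsilon>56\kappa\beta/N$. For complex $\mathbf u\neq0$,
$$\begin{aligned}
\operatorname{Re}\mathbf u^*\Lambda(\omega)(\mathcal H(\omega)+\epsilon I)\mathbf u
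&\ge\mathbb E_\omega\sum_k\hat\lambda_k\big(\epsilon|u_k|^2-|u_k|\,|(Eu_0)_k|\big)\\
&\ge\frac\epsilon2\sum_k\lambda_k(\omega)|u_k|^2-\frac{\kappa^2}{2\epsilon}\,\mathbb E_\omega\big(\hat\lambda_0|Eu_0|^2\big)\\
&\ge\frac\epsilon2\sum_k\lambda_k(\omega)|u_k|^2-\frac{(56\kappa\beta/N)^2}{2\epsilon}\lambda_0(\omega)|u_0|^2>0 .
\end{aligned}$$
The first line uses (12), the second uses Young's inequality and (13), and the third uses (11). This is (7) for $R+\epsilon I$, so (a) holds.

**3) Branch (B) gives periodic data.** The forms $Q_{k,j}$ are invariant under cyclic time shifts. Averaging $Y$ over these shifts, we may assume that it is block circulant. Factor $Y=UU^\top$, where $U=\mathrm{col}(\mathbf u_t)_{t\in\mathbb Z_L}$ has $d_0=LKm$ columns. We regard $\mathbf u_t$ as a periodic plan for $d_0$ copies with zero linear weights.

The product $\mathbf u_t\mathbf u_{t'}^\top$ depends only on $t-t'$. Therefore $q_k(z_t-z_{t-j})$ is independent of $t$, and it equals $\operatorname{tr}Q_{k,j}Y>0$. Any two distinct times modulo $L$ differ by $\pm j$ with $1\le j\le N+1$.

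Write $u_{k|t}$ for stage $k$ of $\mathbf u_t$, and put
$$y_{k|t}=-(H\mathbf u_t+F_xx_t+f)_k,\tag{14}$$
where $f=0$ so far. We have shown that
$$\langle y_{k|t}-y_{k'|t'},\,u_{k|t}-u_{k'|t'}\rangle>0\tag{15}$$
whenever $k=k'$ and $t\ne t'$ in $\mathbb Z_L$.

**4) Separating the stages.** All stages must use the same map $g$, so we also need (15) for $k\ne k'$. One more copy of the plant achieves this.

For a single copy with linear weights $w=(w^v)_v$, and for $k<k'$, equation (3) gives
$$f_k-f_{k'}=\mathrm{col}_v\big((DB^v)^\top w^v\big),\qquad D=(I-A)^{-1}(I-A^{k'-k})A^{K-k'}.$$
By Proposition 3, $A^{K-1}B\ne0$. Since $K-k'\le K-1$ and $\rho(A)<1$, also $DB\neq0$. Avoiding finitely many proper subspaces, we can thus choose $w$ so that the resulting vector $f^\circ$ has pairwise distinct blocks $f_k^\circ$.

Append a copy with linear weights $\tau w$, the constant plan $-f^\circ$, and the corresponding constant state. Its column in (14) is $(\mathcal H(0)f^\circ)_k-\tau f_k^\circ$. For $k=k'$, the product in (15) is unchanged. For $k\ne k'$, it equals $\tau|f_k^\circ-f_{k'}^\circ|^2$ plus a term independent of $\tau$. For large $\tau$, therefore, (15) holds for all distinct pairs $(k,t),(k',t')\in\mathbb Z_K\times\mathbb Z_L$.

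**5) Constructing the game.** Let $\Delta u,\Delta y$ range over the finitely many differences in (15), and note that $\Delta u\ne0$. Choose $\delta>0$ with $\langle\Delta y,\Delta u\rangle\ge2\delta|\Delta u|^2$. Then choose $\alpha>\delta$ with $|\Delta y|^2\le2\alpha\delta|\Delta u|^2$. Expanding the square gives
$$|\Delta y-\alpha\Delta u|\le(\alpha-\delta)|\Delta u| .$$
Extend $u_{k|t}\mapsto y_{k|t}-\alpha u_{k|t}$ by (T2), and add $\alpha$ times the identity. The resulting map $\tilde g$ is $\delta$-strongly monotone and $2\alpha$-Lipschitz, and $\tilde g(u_{k|t})=y_{k|t}$.

This map need not be a pseudo-gradient. We therefore take two groups of $d_0+1$ copies, with inputs $u,u'$ and the same linear weights, and define
$$g(u,u')=\big(Ru+\tilde g(u')+\gamma(u-u'),\ \ Ru'+\tilde g(u)+\gamma(u'-u)\big),\qquad\gamma=\frac{4\alpha^2}{\delta}+\|R\| .$$
The component of $g$ that belongs to an agent of type $v$ with input $\upsilon$ has the form $(R_{vv}+\gamma I)\upsilon+\phi$. Here $\phi$ is a Lipschitz function of the other agents' inputs only. Thus $g$ is the pseudo-gradient of the costs
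$$\tfrac12\upsilon^\top(R_{vv}+\gamma I)\upsilon+\phi^\top\upsilon,$$
which are continuous, and strongly convex in $\upsilon$.

To check monotonicity, let $p,p'$ be increments of $u,u'$, and let $e,e'$ be the corresponding increments of $\tilde g(u),\tilde g(u')$. After the terms in $R$ are removed, the monotonicity product equals
$$\begin{aligned}
&\langle e,p\rangle+\langle e',p'\rangle-\langle e-e',p-p'\rangle+\gamma|p-p'|^2\\
&\qquad\ge\delta(|p|^2+|p'|^2)-2\alpha(|p|+|p'|)\,|p-p'|+\gamma|p-p'|^2\\
&\qquad\ge\tfrac\delta2(|p|^2+|p'|^2).
\end{aligned}$$
So $g$ is $(R+\frac\delta2I)$-monotone.

If $d>2d_0+2$, add uncoupled copies with pseudo-gradient $(R+\gamma I)u$ and zero linear weights, resting at the origin. Let $\mathcal Z$ be a box containing all inputs used. The game lies in $\mathcal G_d(R+\frac\delta2I)$.

Let both groups follow $z_t$. By (14), in each group
$$F_k=Ru_{k|t}+y_{k|t}+(G\mathbf u_t+F_xx_t+f)_k=0 .$$
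This is therefore a trajectory of (4), and by (15) its $L$ plans are distinct. Hence (b) holds.

Finally, if $\operatorname{He}H\succeq0$, then $F(\cdot,x)$ is $\frac\delta2$-strongly monotone. The map $\mathcal S$ is then single-valued, so distinct plans come from distinct states. ∎

### D. Proof of Corollary 3

Rescaling inputs and costs, we may assume $b=2W=1$ and $\sigma=s$. Here $H\succ0$, so $\mathcal S$ is single-valued. For $z=\mathrm{col}(x_0,\mathbf u)$, define costates by $p_K=x_K$ and $p_k=x_k+ap_{k+1}$. Then
$$q_k(z)=-s|u_k|^2-\langle u_k,p_{k+1}\rangle .$$
Put $c=(\overline\pi_K+\underline\pi_K)/2$ and $r=(\overline\pi_K-\underline\pi_K)/2$. Then $0\le r<c$ and $\Theta_K=r^2/(c(c+2s))$.

**1) The tail of the horizon.** We use an elementary case of the disc calculus of [15]. For $0\le\alpha\le\alpha'$, let
$$D[\alpha,\alpha']=\{(x,p)\mid\langle p-\alpha x,p-\alpha'x\rangle\le0\}=\Big\{(x,p)\ \Big|\ \big|p-\tfrac{\alpha+\alpha'}2x\big|\le\tfrac{\alpha'-\alpha}2|x|\Big\}.$$
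For $\alpha>0$, swapping the two arguments turns this set into $D[1/\alpha',1/\alpha]$. For a fixed first argument, the second argument ranges over a ball. Adding two such balls adds the endpoints of the intervals.

We claim that the pairs $(x_k,p_k)$ produced by tails with $q_k,\dots,q_{K-1}\ge0$ form exactly the set $D[\underline\pi_j,\overline\pi_j]$, where $j=K-k+1$. For $k=K$, this says $p_K=x_K$.

Suppose that the pairs $(x_{k+1},p_{k+1})$ form $D[\underline\pi_j,\overline\pi_j]$. The condition $q_k\ge0$ means $(p_{k+1},-u_k)\in D[0,1/s]$. Since $ax_k=x_{k+1}-u_k$, the pairs $(p_{k+1},ax_k)$ form
$$D\big[1/\overline\pi_j,\ 1/\underline\pi_j+1/s\big].$$
Swapping the arguments and using $p_k=x_k+ap_{k+1}$ gives $D[\underline\pi_{j+1},\overline\pi_{j+1}]$, which proves the claim. In particular, the attainable pairs $(x_1,p_1)$ are exactly those with $|p_1-cx_1|\le r|x_1|$.

**2) Contraction.** Let $z$ be the difference of two points in the graph of $\mathcal S$. By Proposition 1 and Part 1,
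$$s|u_0|^2+c\langle u_0,x_1\rangle-r|u_0||x_1|\le0 .$$
Substituting $2\langle u_0,x_1\rangle=|x_1|^2+|u_0|^2-a^2|x_0|^2$ gives
$$ca^2|x_0|^2\ge c|x_1|^2-2r|x_1||u_0|+(c+2s)|u_0|^2\ge c(1-\Theta_K)|x_1|^2 .$$
This proves (i).

For $d=1$, the real number $p_1$ is a positive multiple of $x_1$. Then $q_0\ge0$ gives $u_0x_1\le0$, and so $|x_1|\le|a||x_0|$ for every $s>0$.

**3) Oscillation.** We first show that $a^2+\Theta_K\ge1$ rules out $\mathsf C_N(s)$ for every $N$. Put $\upsilon=\sqrt{c(1-a^2)/(c+2s)}$. The hypothesis gives $r\upsilon\ge c(1-a^2)$. Since $r<c$, it follows that $1-|a|\le\upsilon\le1$.

Hence there is $u_0\in\mathbb C$ with $|u_0|=\upsilon$ and $|1-u_0|=|a|$. Set
$$x_1=1,\qquad x_0=(1-u_0)/a,\qquad p_1=c-ru_0/\upsilon .$$
Part 1, applied in $\mathbb C\cong\mathbb R^2$, completes these values to a plan with $q_k\ge0$ for all $k\ge1$. Moreover,
$$-2q_0=2s\upsilon^2+c(1+\upsilon^2-a^2)-2r\upsilon=2c(1-a^2)-2r\upsilon\le0 .$$
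Since $|x_0|=1$, we have $x_1=e^{\mathrm i\omega}x_0$ for some $\omega$. At this frequency, every multiplier satisfies
$$\operatorname{Re}\mathbf u^*\Lambda(\omega)\mathcal H(\omega)\mathbf u=-\sum_k\lambda_k(\omega)q_k\le0,$$
so (7) fails.

Under the strict inequality in (ii), continuity lets us apply this argument at some $s'>s$. Assumption 2 holds by (8). For $N\ge c_R/(s'-s)$, alternative (a) of Theorem 2 with $R=s$ is false. Alternative (b) then gives (ii).

**4) Dependence on the horizon.** The increments of $\overline\pi_j$ are $a^{2j}$. The map defining $\underline\pi_j$ has derivative in $(0,a^2]$. Hence the ratios $(\underline\pi_{j+1}-\underline\pi_j)/a^{2j}$ are positive and nonincreasing. Their weighted average $\underline\pi_K/\overline\pi_K$ is therefore nonincreasing in $K$. So $r/c$ and $c$ are nondecreasing, and so is
$$\Theta_K=\Big(\frac rc\Big)^2\frac{c}{c+2s}.$$

Finally, $1\le\underline\pi_K\le1+s$, and $\overline\pi_K$ increases to $1/(1-a^2)$. Thus $\Theta_K<a^4/(2-a^2)^2$, and this bound is approached as $K\to\infty$ and $s\to0$. The condition in (i) holds for all $K$ and $s$ exactly when
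$$0\le(1-a^2)(2-a^2)^2-a^4=(2-2a^2)^2-a^6,$$
that is, when $|a|^3+2a^2\le2$. ∎
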